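# The price of parametric help in the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we ask what it costs, in worst-case sup-norm error, not to know the parametric part $g$ of a regression function $m=g+m_0$ with $|m_0''|\le L$. For one covariate and Gaussian errors we show that it costs nothing to first order. A single estimator attains the exact minimax constant of the problem with known $g$, uniformly over any family of functions $g$ with uniformly bounded, equicontinuous second derivatives. Already for a family of two quadratics, every linear estimator has a strictly larger constant. We then consider $d$ covariates, with a bounded Hessian, a bound on the Laplacian of $m_0$, uniform design and loss on an interior cube. For $d\ge6$ the answer is reversed. The unknown coefficient of a single quadratic strictly increases the minimax constant over all estimators, by a factor that tends to 2 as $d\to\infty$.

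**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Bias reduction, local linear estimation, exact minimax constant, midrange, sparse mixture.

## 1. Introduction

We study the limits of bias reduction by a parametric component. Let $m=\mathrm E(Y|X=\cdot)$ and let $\mathcal S_b$ be a local linear smoother with bandwidth $b$. Lee, Mammen, Nielsen and Park [12] write $m=\theta_0g+m_0$, where $\theta_0=\mathrm Eg''(X)m''(X)/\mathrm Eg''(X)^2$, and estimate $m$ by

$$\hat\theta g+\mathcal S_b\big(Y-\hat\theta g(X)\big).\tag{1.1}$$

They show that, for each fixed $m\in C^2$ and any consistent $\hat\theta$, this estimator agrees to first order, uniformly in $x$, with the oracle that knows $\theta_0$. We ask whether an oracle can also be matched uniformly in $m$.

Let $\mathcal W(L)$ be the set of functions on $[0,1]$ whose derivative is Lipschitz with constant $L$. For a family $\mathcal G$ of helper functions and $L>0$, put

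$$\mathcal M(\mathcal G,L)=\{g+m_0:\ g\in\mathcal G,\ m_0\in\mathcal W(L)\}.\tag{1.2}$$

An oracle that knows $g$ faces the classical problem of estimation over $\mathcal W(L)$. The price of the help is the ratio of the minimax sup-norm error over (1.2) to that of the oracle.

One might expect this ratio to exceed one. The helper in (1.2) is not identified, and the worst-case bias of (1.1) can be twice that of the oracle, see Remarks 1 and 2. We prove that, for suitable two-point families, no linear estimator matches the oracle. Nevertheless, under Gaussian errors the ratio tends to one whenever the functions $g''$, $g\in\mathcal G$, are uniformly bounded and equicontinuous. The estimator that achieves this replaces least squares profiling by a midrange, and it does not depend on $\mathcal G$.

Our second main result shows where this improvement stops. With $d$ covariates the leading bias of a local linear smoother is proportional to the Laplacian, as in Section 4 of [12], so we bound $\Delta m_0$. In the Gaussian setting of our Section 4, the ratio is strictly larger than one for every $d\ge6$, already with one unknown coefficient, and it tends to 2 with $d$.

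Our work is related to two lines of research. The first concerns parametric starts and other two-step bias corrections, which include [9, 7, 4, 12]. The nonparametric multiplicative correction in [8] even removes the leading bias without changing the asymptotic variance. These results are for a fixed regression function. Recently, oracle inequalities in squared error were obtained in [2] for kernel ridge regression with a linear component in the same covariates.

The second line concerns exact sup-norm constants. These were found by Korostelev [11] and Donoho [3], and extended to random designs in [1, 6]. In our notation, they cover the case where $\mathcal G$ has one element, and a linear estimator is then optimal. We attain the same constant over the larger classes (1.2), where linear estimators can fail, and we show that the multivariate analogue is false for $d\ge6$.

In the next section we define the estimator and establish its optimality. Section 3 compares it with linear procedures, and Section 4 treats multivariate covariates. All proofs are in the Appendix.

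## 2. Methodology and theory

We work under the following assumptions.

(A1) $Y_i=m(X_i)+\varepsilon_i$, $1\le i\le n$, where the pairs $(X_i,\varepsilon_i)$ are i.i.d. with a law that does not depend on $m$ or $n$. The covariate has a continuous positive density $f$ on $[0,1]$. Also $\mathrm E(\varepsilon|X)=0$, the function $\sigma^2=\mathrm{Var}(\varepsilon|X=\cdot)$ is continuous and positive, and $\mathrm E(|\varepsilon|^3|X=\cdot)$ is bounded.

(A2) $\mathcal G\subset C^2[0,1]$ is nonempty, and $\{g'':g\in\mathcal G\}$ is uniformly bounded and equicontinuous.

(A3) The kernel $K$ is bounded, even, supported in $[-R,R]$, and $\int K=1$. For some $w>0$ it is nonnegative on $[-w,w]$ and

$$\int_{-w}^wK=\frac12,\qquad\int_w^\infty(u-w)K(u)\,du\ge0,\qquad4\int_{-w}^wu^2K(u)\,du\le\int u^2K(u)\,du.$$

(A4) $b\asymp(\log n/n)^{1/5}$.

Assumption (A2) covers linear and nonlinear families $g(\theta,\cdot)$ with $\theta$ in a compact set and $g''$ jointly continuous. Every bounded symmetric unimodal density with compact support satisfies (A3), since then $\int_0^wu^2K\le w^2/12$ and $\int_w^\infty u^2K\ge w^2/4$.

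Write $v=\sigma^2/f$ and $\bar v=\max v$. For an even, bounded, compactly supported function $G$, define

$$P_G(t)=\int_{|t|}^\infty(u-|t|)G(u)\,du,\qquad\mu(G)=\int P_G=\frac12\int u^2G,\qquad B(G)=\int|P_G|.$$

For any $\eta$ with a Lipschitz derivative, Taylor's formula gives

$$\int G(u)\{\eta(u)-\eta(0)\}\,du=\int P_G\,\eta''.\tag{2.1}$$

Thus $B(K)Lb^2$ is the leading worst-case interior bias of $\mathcal S_b$ over $\mathcal W(L)$. Here $\mathcal S_bY(x)=\sum_iW_i(x)Y_i$ with

$$W_i(x)=\frac{K(U_i)}{nb}\cdot\frac{\hat\mu_2-\hat\mu_1U_i}{\hat\mu_0\hat\mu_2-\hat\mu_1^2},\qquad U_i=\frac{X_i-x}b,\qquad\hat\mu_j=\frac1{nb}\sum_iU_i^jK(U_i),$$

and $W_i=0$ if the denominator vanishes.

Our estimator uses a second smoother $\mathcal S_b^0$, whose kernel $K_0=2K1_{[-w,w]}$ is the inner half of $K$. Put

$$T=K-K_0,\qquad D=\mathcal S_bY-\mathcal S_b^0Y.$$

The point of this choice is that $|T|=|K|$. Hence the observable process $D$ has asymptotically the same noise level as the unobservable error $\mathcal S_bY-m$. It also carries at least half of the bias caused by a quadratic.

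We compute the estimator on the grid $\{j/N:0\le j\le N\}$, where $N=\lceil b^{-1}\log n\rceil$. Grid points in $[Rb,1-Rb]$ are called interior. Partition $[0,1]$ into $\lceil\log n\rceil$ intervals of equal length, and call the set of interior grid points in one of them a block. On each block $I$ define

$$\hat\theta_I=\frac{\max_ID+\min_ID}{2\mu(T)b^2},\qquad\hat m(x)=\mathcal S_bY(x)-\mu(K)b^2\hat\theta_I,\quad x\in I.\tag{2.2}$$

At the other grid points put $\hat m=\mathcal S_h^0Y$ with $h=n^{-1/5}$, and interpolate linearly between grid points. A grid and a smaller boundary bandwidth were also used in [6]. To first order, (2.2) is the estimator (1.1) with $g(x)=x^2/2$ and a coefficient fitted blockwise in the maximum norm.

To state the first result, define

$$s_n=\|K\|_2\sqrt{\frac{2\bar v\log(1/b)}{nb}},\qquad L_n(m)=\sup_Q\ \inf_{\theta\in\mathbb R}\ \operatorname*{ess\,sup}_Q|m''-\theta|,$$

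where $Q$ runs over the subintervals of $[0,1]$ of length at most $2/\log n$.

**Proposition 1.** *Assume (A1), (A3) and (A4). Then, for every $M<\infty$,*

$$\|\hat m-m\|_\infty\le B(K)\,b^2L_n(m)+s_n+o_P(b^2),$$

*uniformly for $m\in\mathcal W(M)$.*

Under (A2) the class (1.2) lies in some $\mathcal W(M)$, and $L_n(m)\le L+o(1)$ uniformly over it. This gives the following.

**Corollary 1.** *Assume (A1)–(A4). Then $\|\hat m-m\|_\infty\le B(K)Lb^2+s_n+o_P(b^2)$, uniformly for $m\in\mathcal M(\mathcal G,L)$.*

The right hand side is the usual bound for the oracle $g+\mathcal S_b(Y-g(X))$ in the interior. Given $K$ and $b$, the estimator $\hat m$ uses none of $\mathcal G$, $L$, $f$ and $\sigma$. For a fixed $m\in C^2$ we have $L_n(m)\to0$, so the bias term disappears altogether.

**Remark 1.** *Take $K\ge0$ and $g(x)=x^2/2$ in (1.1), so that $\theta_0=\mathrm Em''(X)$. By Proposition 1 of [12], the leading interior bias is $\mu(K)b^2(m''(x)-\theta_0)$. Let $m\in\mathcal W(L)\cap C^2$ have $m''=L$ on a short interval and $m''=-L$ outside a slightly longer one. Then $m''-\theta_0$ is close to $2L$ on the first interval. Averaging the curvature can therefore double the bias term of Corollary 1.*

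We now turn to optimality. Put

$$\delta_n^2=\frac{2\bar v\log n}{5n},\qquad\psi_n=L^{1/5}\delta_n^{4/5}.$$

For a sequence of estimators $\tilde m$ and a class $\mathcal M$, define

$$r(\tilde m,\mathcal M)=\inf\Big\{c>0:\ \sup_{m\in\mathcal M}\mathrm P_m\big(\|\tilde m-m\|_\infty>c\psi_n\big)\to0\Big\},\qquad r(\mathcal M)=\inf_{\tilde m}r(\tilde m,\mathcal M).\tag{2.3}$$

All minimax constants in this paper are meant in this sense.

The optimal kernel comes from the extremal function of Fuller [5], whose statistical role is described in [13, 17]. Let $q=0.24212\ldots$ be the root in $(0,1)$ of $q^4-3q^3-4q^2-3q+1=0$, and put

$$\ell=1+q,\qquad R=\frac2{1-q},\qquad\gamma=\frac{1-q^2}{2(1+q^2)}=0.44462\ldots$$

Let $\phi$ be the even function that vanishes outside $(-R,R)$ and satisfies

$$\begin{aligned}\phi(u)&=\gamma+(1-u^2)/2,&&0\le u\le1,\\ \phi(1+t)&=\gamma-t+t^2/2,&&0\le t\le\ell,\\ \phi(R-qy)&=-q^2\phi(R-y),&&0<y\le R-1.\end{aligned}\tag{2.4}$$

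The number $A=\phi(0)\|\phi\|_2^{-4/5}\approx0.844$ is the constant of [3, 6] for $\mathcal W(L)$.

**Proposition 2.** *Assume (A1) and (A2). The kernel $K=\phi/\int\phi$ satisfies (A3). With this kernel and $b=\{\delta_n/(L\|\phi\|_2)\}^{2/5}$, it holds that $r(\hat m,\mathcal M(\mathcal G,L))\le A$. If $\varepsilon$ is conditionally normal given $X$, then*

$$r(\hat m,\mathcal M(\mathcal G,L))=r(\mathcal M(\mathcal G,L))=r(\mathcal W(L))=A.$$

The bandwidth depends on $L$ and $\bar v$, as it does for the oracle.

## 3. Comparison with linear procedures

We call an estimator affine if it has the form $c_0(x)+\sum_ic_i(x)Y_i$, where the coefficients may depend on the design, its law, $\sigma$, $L$ and $\mathcal G$. With tuning parameters that do not depend on the responses, this covers the profile estimator of [12] for linear families of any dimension. It also covers local polynomials of any order and smoothing splines.

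**Proposition 3.** *Assume (A1), with $\varepsilon$ conditionally normal given $X$. Suppose that $\mathcal G$ contains $g$ and $-g$, where $g\in C^2$, $\|g''\|_\infty\le L$, and $|g''(x_0)|=L/2$ at a maximizer $x_0$ of $v$. Then every sequence of affine estimators satisfies*

$$r(\tilde m,\mathcal M(\mathcal G,L))\ge(2700/5041)^{1/5}>0.882.$$

The condition holds for every design if $\mathcal G$ contains $\pm Lx^2/4$. In comparison, Corollary 1 with the Epanechnikov kernel and the best bandwidth gives $(225/512)^{1/5}<0.849$. Hence, even with this standard kernel, (2.2) has a smaller constant than all affine estimators.

The proof of Proposition 3 uses the function

$$\varphi_1(u)=\begin{cases}1-3u^2/4,&|u|\le1/\sqrt3,\\(4/\sqrt3-|u|)_+^2/4,&|u|>1/\sqrt3.\end{cases}\tag{3.1}$$

Its second derivative takes the values $-3/2$ and $1/2$ on its support. It does not satisfy $|\varphi_1''|\le1$, but it does so after a quadratic is added.

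**Remark 2.** *The route through a consistent $\hat\theta$ is not available uniformly over (1.2). Let $\mathcal G=\{\theta x^2/2:|\theta|\le L\}$ and $m_\pm=\pm Lh^2\varphi_1((\cdot-1/2)/h)$ with $h=n^{-2}$. The only admissible coefficients for these functions are $\theta=\mp L/2$. Yet both vanish at all design points with probability tending to one.*

## 4. Extensions

In this section $\mathbf X$ is uniform on $[0,1]^d$, $d\ge2$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$. The loss is the supremum norm over $\mathcal I=[1/4,3/4]^d$. We keep the definition (2.3), now with $\bar v=\sigma^2$ and

$$\delta_n^2=\frac{2d\,\bar v\log n}{(d+4)n},\qquad\psi_n=L^{d/(d+4)}\delta_n^{4/(d+4)}.\tag{4.1}$$

Fix $g\in C^2([0,1]^d)$ such that $\max|\Delta g|=L$ and the maximum is attained in $\mathcal I$. An example is $g(\mathbf x)=L|\mathbf x|^2/(2d)$. Fix also $M\ge2L$. Let $\mathcal M_\theta$ be the set of functions $m$ whose gradient is Lipschitz with constant $M$ and which satisfy $|\Delta(m-\theta g)|\le L$ almost everywhere. The minimax constants with known and unknown coefficient are

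$$r_d^{\rm or}=\sup_{|\theta|\le1}r(\mathcal M_\theta),\qquad r_d=r\Big(\bigcup_{|\theta|\le1}\mathcal M_\theta\Big).$$

With $V_d$ the volume of the unit ball, put

$$A_d=\left[\frac{(d+2)(d+4)}{8V_d(2d)^{d/2}}\right]^{2/(d+4)}.$$

This is the error bound of the local linear oracle with the spherical Epanechnikov kernel.

**Proposition 4.** *In the setting of this section, $r_d^{\rm or}\le A_d$ and $r_d\le2^{d/(d+4)}A_d$ for all $d\ge2$. For $d=2$ it holds that $r_2\le A_2$.*

The factor $2^{d/(d+4)}$ comes from the doubled bias described in Remark 1. The midrange removes it for $d=2$. The next result shows that in high dimension no estimator can remove more than a vanishing part of it. For $d\ge5$, define

$$\kappa_d=\left[\frac{d-4}{12(d-2)}\Big(\frac{2d}{d-2}\Big)^{d/2}\right]^{2/(d+4)}.$$

**Proposition 5.** *In the setting of this section, let $d\ge6$. Then $\kappa_d>1$, $r_d\ge\kappa_dA_d$, and*

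$$\kappa_d\le r_d/r_d^{\rm or}\le4/\kappa_d.$$

*In particular, $r_d/r_d^{\rm or}\to2$ as $d\to\infty$.*

For example, $\kappa_6>1.02$, $\kappa_{10}>1.29$ and $\kappa_{20}>1.56$. Here $n\to\infty$ with $d$ fixed. We do not know whether $r_d=r_d^{\rm or}$ for $2\le d\le5$. For $d=2$, Proposition 4 matches the local linear oracle, which need not be the best oracle.

## Appendix

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### A.1. Proof of Proposition 1

We first compare the maxima of two noisy versions of an arbitrary sequence.

**Lemma 1.** *Let $\xi_x,\zeta_x$, $x\in I$, be finitely many random variables whose distribution functions are uniformly within $\beta$ of $\Phi$. Suppose that $I$ splits into $k$ classes, within each of which the $\zeta_x$ are independent. Then, for all real numbers $a_x$, $t>0$ and $0<\alpha\le1/2$,*

$$\mathrm P\Big(\max_I(a_x+\xi_x)>\max_I(a_x+\zeta_x)+2t\Big)\le\alpha+2|I|\beta+\bar\Phi(t)+\exp\big(-\alpha e^{t^2/2}/k\big).$$

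*Proof.* Choose $u$ with $\sum_x\bar\Phi(u-a_x)=\alpha$. Then $\mathrm P(\max(a_x+\xi_x)>u)\le\alpha+|I|\beta$. It remains to bound the probability of $E=\{\max(a_x+\zeta_x)\le u-2t\}$.

If $u-a_x\le t$ for some $x$, then $\mathrm P(E)\le\bar\Phi(t)+\beta$. Otherwise we use $\bar\Phi(y+t)\le e^{-t^2/2}\bar\Phi(y)$ for $y\ge0$, and get

$$\sum_x\bar\Phi(u-a_x-2t)\ge\sum_x\bar\Phi(u-a_x-t)\ge\alpha e^{t^2/2}.$$

One class contributes at least $1/k$ of the left hand side. Independence within that class gives $\mathrm P(E)\le\exp(-\alpha e^{t^2/2}/k)+|I|\beta$. □

*The kernels.* We claim that

$$B(K)=B(K_0)+B(T),\qquad\lambda:=\frac{\mu(K)}{2\mu(T)}\in(0,1].\tag{A.1}$$

The function $P_{K_0}$ is nonnegative and vanishes outside $[-w,w]$. Since $\int_0^\infty T=0$, we have $P_T'(t)=-\int_0^tK\le0$ on $[0,w]$. Thus $P_T\ge P_T(w)=P_K(w)\ge0$ on $[-w,w]$, and $|P_K|=P_{K_0}+|P_T|$ everywhere. The last condition in (A3) says that $\mu(K_0)\le\mu(K)/2$. As $\mu(K_0)>0$, the second claim follows.

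*The design.* For bounded $\chi$ supported in $[-R,R]$, Bernstein's inequality gives

$$(nb)^{-1}\sum_i\chi(U_i)=f(x)\int\chi+o_P(1),$$

uniformly over interior grid points. It follows that $W_i(x)=K(U_i)(1+o_P(1))/(nbf(x))$, and likewise for $K_0$.

The weights reproduce linear functions. The remainders $u\mapsto b^{-2}\{m(x+bu)-m(x)-bu\,m'(x)\}$, $m\in\mathcal W(M)$, lie in a fixed compact subset of $C[-R,R]$. By a finite net, the last display therefore holds uniformly when $\chi$ is such a remainder multiplied by $K$ or $K_0$. Put

$$a_G(x)=b^2\int P_G(u)\,m''(x+bu)\,du,\qquad\xi=\mathcal S_b\varepsilon,\qquad\zeta=(\mathcal S_b-\mathcal S_b^0)\varepsilon.$$

By (2.1), there are sets of designs, independent of $m$ and with probability tending to one, on which

$$D=a_T+\zeta+o(b^2),\qquad\mathcal S_bY-m=a_T+\xi+a_{K_0}+o(b^2),\tag{A.2}$$

uniformly over $m$ and interior grid points. From now on we condition on such a design.

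*The noise.* Since $|T|=|K|$, both $\xi(x)$ and $\zeta(x)$ have variance $\|K\|_2^2v(x)(1+o(1))/(nb)$. Let $\xi^*$ and $\zeta^*$ be their standardized versions. By the Berry–Esseen theorem, their distribution functions are within $\beta=O((nb)^{-1/2})$ of $\Phi$, and $N\beta\to0$. A union bound shows that, with probability tending to one, all $|\xi^*(x)|$ and $|\zeta^*(x)|$ are at most $\sqrt{2\log N}$.

For each block $I$ choose $x_I\in I$ and put $\tau_I^2=\|K\|_2^2v(x_I)/(nb)$. We have $\log N\sim\log(1/b)$ and $\tau_I\sqrt{\log N}\asymp b^2$, and $v$ is uniformly continuous. Hence, on the same event and uniformly over blocks,

$$\max_I|\zeta|\le s_n+o(b^2),\qquad\max_I|\xi-\tau_I\xi^*|+\max_I|\zeta-\tau_I\zeta^*|=o(b^2).\tag{A.3}$$

Values of $\zeta^*$ at points more than $2Rb$ apart involve disjoint sets of errors. So Lemma 1 applies with $k=O(\log n)$. We use it for $\pm\xi^*$, $\pm\zeta^*$ and $\pm a_T/\tau_I$, with $t=(\log n)^{1/4}$ and $\alpha=(\log n)^{-3}$. The resulting bounds do not depend on $m$, and their sum over all blocks tends to zero. Also $t\tau_I=o(b^2)$. Thus, with probability tending to one uniformly in $m$,

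$$\max_I\{\pm(a_T+\xi)\}\le\max_I(\pm D)+o(b^2)\quad\text{for all blocks and both signs.}\tag{A.4}$$

*The midrange.* For large $n$, the $Rb$-neighbourhood of $I$ lies in an interval of length at most $2/\log n$. Choose $\theta_I$ with $|m''-\theta_I|\le L_n(m)$ almost everywhere on that interval. Then

$$|a_G-\mu(G)b^2\theta_I|\le B(G)b^2L_n(m)\quad\text{on }I,\qquad G\in\{K_0,T\}.\tag{A.5}$$

Put $E_\pm=\max_I\{\pm(D-\mu(T)b^2\theta_I)\}$. By (A.2), (A.3) and (A.5), both $E_+$ and $E_-$ are at most $B(T)b^2L_n(m)+s_n+o(b^2)$. The definition (2.2) gives

$$\mu(K)b^2(\hat\theta_I-\theta_I)=\lambda(E_+-E_-).$$

From (A.2), (A.4) and (A.5) we also get

$$\max_I\{\pm(\mathcal S_bY-m-\mu(K)b^2\theta_I)\}\le E_\pm+B(K_0)b^2L_n(m)+o(b^2).$$

Combining the last two displays and using (A.1), we obtain

$$\begin{aligned}\max_I\{\pm(\hat m-m)\}&\le(1-\lambda)E_\pm+\lambda E_\mp+B(K_0)b^2L_n(m)+o(b^2)\\&\le B(K)b^2L_n(m)+s_n+o(b^2).\end{aligned}$$

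*The remaining points.* There are $O(\log n)$ grid points that are not interior. Since $K_0$ is a symmetric density, the moment matrices of $\mathcal S_h^0$ at these points are uniformly positive definite with probability tending to one. Each fit then has $O(nh)$ nonzero weights, all of size $O(1/(nh))$. Its bias is $O(h^2)=o(b^2)$.

By Rosenthal's inequality, the noise of each fit has third absolute moment $O(n^{-6/5})$. The largest noise term is therefore $O_P(n^{-2/5}(\log n)^{1/3})=o_P(b^2)$. Finally, interpolation adds at most $M/(8N^2)=o(b^2)$. □

### A.2. A reduction used in the lower bounds

We work in any dimension $d\ge1$, with the notation (4.1). For a continuous square-integrable function $\varphi$ with $\varphi(0)>0$, write $A(\varphi)=\varphi(0)\|\varphi\|_2^{-4/(d+4)}$.

Suppose that $\varphi$ has compact support. Fix $0<c<c'<1$ and a closed cube $C$, inside the region where the loss is measured, on which $v>(c/c')^2\bar v$. Define $h$ by $Lh^{(d+4)/2}\|\varphi\|_2=c\delta_n$. Choose $k\asymp h^{-d}$ points $x_j$ such that the functions

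$$\varphi^{(j)}=Lh^2\varphi((\cdot-x_j)/h)$$

have disjoint supports in $C$. Put

$$m_\omega=\sum_{j=1}^k\omega_j\varphi^{(j)},\qquad H=\varphi^{(j)}(x_j)=c^{4/(d+4)}A(\varphi)\psi_n,\qquad a=c'\sqrt{2\log k}.$$

The sum $a_j^2=\sum_i\varphi^{(j)}(X_i)^2/\sigma^2(X_i)$ has terms of size $O(h^4)$ and mean at most $nc^2\delta_n^2/\min_Cv$. Also $n\delta_n^2/\bar v\sim2\log k$. By Bernstein's inequality, $\max_ja_j\le a$ with probability tending to one. We condition on this event.

Given the design, the responses under $m_\omega$ can then be represented as

$$Y_i=\sum_j\frac{Z_j}a\,\varphi^{(j)}(X_i)+e_i,\qquad Z_j\sim N(a\omega_j,1)\ \text{independent}.\tag{A.6}$$

Here $e$ is a centered Gaussian vector, independent of $Z$, whose law does not involve $\omega$. Indeed, the vectors $(\varphi^{(j)}(X_i)/\sigma(X_i))_{i\le n}$ are orthogonal with norms at most $a$, so the covariance required of $e$ is nonnegative definite.

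The next lemma says that one bump can be erased from the data without being noticed. Second moment arguments for a randomly located bump are familiar from sup-norm testing [15].

**Lemma 2.** *Let the $\omega_j$ be independent Bernoulli variables with mean $p$, and generate $Z$ as in (A.6). Modify $(\omega,Z)$ by choosing an index $J$ uniformly, setting $\omega_J=1$, and drawing $Z_J$ uniformly from $[-1,1]$. If $e^{(a+1)^2/2}=o(kp)$, then the law of $(\omega,Z)$ changes by $o(1)$ in total variation.*

*Proof.* The likelihood ratio is $k^{-1}\sum_j\Lambda_j$, where

$$\Lambda_j=\frac{1\{\omega_j=1,\ |Z_j|\le1\}}{2p\,\Phi'(Z_j-a)}.$$

Under the original law these variables are independent, have mean one, and are $O(p^{-1}e^{(a+1)^2/2})$. The variance of the likelihood ratio therefore tends to zero. □

### A.3. Proof of Proposition 2

We verify the classical properties of $\phi$ that we need, and then check (A3). The pieces in (2.4) join in a $C^1$ manner, and $|\phi''|=1$ almost everywhere on $(-R,R)$.

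Put $P=P_\phi$ and $z=-P'(1)=\int_1^R\phi$. We have $P''=\phi$ on $(0,R)$ and $P(R-qy)=-q^4P(R-y)$ for $0<y\le R-1$. Integrating $\phi$ once and twice over $[1,1+\ell]$ gives

$$(1+q^3)z=\ell\Big(\gamma-\frac\ell2+\frac{\ell^2}6\Big),\qquad-(1+q^4)P(1)=-z\ell+\ell^2\Big(\frac\gamma2-\frac\ell6+\frac{\ell^2}{24}\Big).$$

The first equation gives $z=0.0988\ldots$ After substitution, the right hand side of the second becomes

$$\frac{\ell^3(q-1)(q^4-3q^3-4q^2-3q+1)}{24(1+q^2)(1-q+q^2)}=0.$$

Hence $P(1)=P(1+\ell)=0$.

On $[0,1]$ the function $P$ is convex with $P'(1)<0$, so $P\ge0$ there. On $[1,1+\ell]$ the function $\phi$ changes sign once. Thus $P'$ first increases from $-z$ and then decreases to $q^3z>0$. It follows that $-zt\le P(1+t)\le0$ for $0\le t\le\ell$. By self-similarity, $P\phi''=-|P|$ almost everywhere. Applying (2.1) with $G=K$ and $\eta=\phi$, we get

$$B(K)+\|K\|_2\|\phi\|_2=\phi(0).\tag{A.7}$$

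For (A3), note that $\int_0^R\phi=\gamma+1/3+z<0.88$ and $\int_0^{1/2}\phi>0.45$. So we may take $w<1/2$, and then $K\ge0$ on $[-w,w]$ and $P_K(w)\ge0$. Moreover,

$$4\int_0^wu^2\phi\le\phi(0)/6<0.16.$$

Since $\int_1^RP=(1+q^5)^{-1}\int_1^{1+\ell}P\ge-z\ell^2/2$, we also have

$$\int_0^Ru^2\phi=\frac{\phi(0)}3-\frac1{10}+z+2\int_1^RP\ge0.2148-0.0537>0.16.$$

This proves (A3).

With the stated bandwidth, $s_n\sim Lb^2\|K\|_2\|\phi\|_2$. By (A.7), the bound in Corollary 1 is asymptotic to $Lb^2\phi(0)=A\psi_n$.

The lower bound is the standard one of [11, 3]. By subtracting a fixed $g\in\mathcal G$, it suffices to treat $\mathcal W(L)$. Use Section A.2 with $\varphi=\phi$ and independent uniform signs $\omega_j$, so that $m_\omega\in\mathcal W(L)$. An estimator with error less than $H$ recovers all the signs. By (A.6), this has probability at most $\Phi(a)^k+o(1)$, which tends to zero because $c'<1$. Hence $r(\mathcal W(L))\ge c^{4/5}A$, and we let $c\uparrow1$. □

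### A.4. Proof of Proposition 3

Integration of (3.1) gives $\|\varphi_1\|_2^2=71/(30\sqrt3)$, so $A(\varphi_1)^5=2700/5041$. We may assume that $g''(x_0)=-L/2$. Use Section A.2 with $\varphi=(1-\eta)\varphi_1$ for a small $\eta>0$, and take $C$ so close to $x_0$ that $|g''+L/2|\le\eta L/2$ on $C$. Then $|m_\omega''-g''|\le L$ for all $\omega\in\{0,1\}^k$. Thus both $m_\omega$ and $-m_\omega$ belong to $\mathcal M(\mathcal G,L)$.

Suppose that, for some $\rho<1$, an affine estimator has error at most $\rho H$ with probability tending to one, uniformly over these functions. Its errors under $(m_\omega,\varepsilon)$ and $(-m_\omega,-\varepsilon)$ are $c_0+E$ and $c_0-E$, where $E$ is the error of its linear part. Since $\|E\|_\infty\le\max_\pm\|c_0\pm E\|_\infty$, the linear part has the same property. So we may assume that $c_0=0$.

Let $HF_j(\omega)$ be the value at $x_j$ of the estimator applied to the noiseless responses $m_\omega(X_i)$. It is linear in $\omega$. Fix an integer $\nu>1/(1-\rho)$. Colour the indices $1,\dots,k$ independently and uniformly with $\nu$ colours, and choose an independent uniform index $J$. Let $\omega^s$ be the indicator vector of the indices $j\ne J$ of colour $s$.

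Lemma 2 applies to the indicators of colour $s$, with $p=1/\nu$, because $c'<1$. Under the modified law the true value at $x_J$ is $H$. Therefore $\tilde m(x_J)\ge(1-\rho)H$ with probability tending to one. Under that law, given the design, the colours and $J$, the variable $\tilde m(x_J)$ is symmetric about $HF_J(\omega^s)$. Hence

$$\mathrm P\big(F_J(\omega^s)\ge1-\rho\big)\to1,\qquad s=1,\dots,\nu.$$

Let $\bar\omega=\sum_s\omega^s$, which is the indicator vector of all indices other than $J$. By linearity, $F_J(\bar\omega)>1$ with probability tending to one. But $m_{\bar\omega}(x_J)=0$. By symmetry of the noise, the error under $m_{\bar\omega}$ exceeds $H$ with probability at least $1/2-o(1)$, on average over $J$. This is a contradiction. Letting $\rho\uparrow1$, $c\uparrow1$ and $\eta\downarrow0$ completes the proof. □

### A.5. Proof of Proposition 4

Let $K$ be the density proportional to $(1-|\mathbf u|^2)_+$, and now put $\mu(G)=(2d)^{-1}\int|\mathbf u|^2G$. Then

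$$\mu(K)=\frac1{2(d+4)},\qquad\|K\|_2^2=\frac{2(d+2)}{V_d(d+4)}.$$

Take $b=t(\delta_n/L)^{2/(d+4)}$ with $t>0$ fixed. We use a product grid on $\mathcal I$ with spacing of order $b/\log n$. Multilinear interpolation adds an error $o(b^2)$.

The design step of Section A.1 applies with $nb^d$ in place of $nb$, because the gradients are uniformly Lipschitz. The noise is conditionally Gaussian. Thus, uniformly over the grid and over $m$,

$$\mathcal S_bY(\mathbf x)-m(\mathbf x)=\int K(\mathbf u)\{m(\mathbf x+b\mathbf u)-m(\mathbf x)\}\,d\mathbf u+\xi(\mathbf x)+o_P(b^2),$$

and a union bound gives $\max|\xi|\le\|K\|_2\delta_nb^{-d/2}+o_P(b^2)$.

Let $\bar m(s)$ be the mean of $m$ over the sphere of radius $s$ about $\mathbf x$. By the divergence theorem, $\bar m'(s)$ is $s/d$ times the mean of $\Delta m$ over the corresponding ball. Hence, for $0\le s_0<s_1$,

$$\bar m(s_1)-\bar m(s_0)=\frac{s_1^2-s_0^2}{2d}\times\big(\text{a weighted mean of }\Delta m\text{ within distance }s_1\big),\tag{A.8}$$

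with nonnegative weights. In particular, the bias integral is $\mu(K)b^2$ times a local mean of $\Delta m$.

If $\theta$ is known, we subtract $\mu(K)b^2\theta\Delta g(\mathbf x)$. The error is then at most

$$\{\mu(K)t^2+\|K\|_2t^{-d/2}+o_P(1)\}\psi_n,$$

and the minimum of the leading constant over $t$ is $A_d$.

If $\theta$ is unknown, we use the generalized jackknife [16], in the form $\mathcal S_bY-b(\mathcal S_{\sqrt b}Y-\mathcal S_bY)$. The expansion above also holds at bandwidth $\sqrt b$, where the noise is negligible. The bias is therefore $\mu(K)b^2$ times a difference of two local means of $\Delta m$, up to $o_P(b^2)$. This difference is at most $2L+o(1)$ in absolute value. Minimizing $2\mu(K)t^2+\|K\|_2t^{-d/2}$ gives $2^{d/(d+4)}A_d$.

Now let $d=2$. Let the disc of radius $w$ carry half the mass of $K$, and put $K_0=2K1_{\{|\mathbf u|\le w\}}$ and $T=K-K_0$. Under $K$, the variable $|\mathbf u|^2$ has the decreasing density $2(1-s)$ on $[0,1]$. Its mean is $1/3$ and its median is $1-2^{-1/2}<1/3$. Its conditional mean below the median is thus less than $1/6$, so $\mu(K_0)\le\mu(K)/2$.

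Moreover, $2T$ is a radial density outside the disc minus a radial density inside it. By (A.8), the inequalities (A.5) hold for the corresponding bias integrals, with $\mu(G)$ in place of $B(G)$ and $\Delta m$ in place of $m''$. With this replacement, (A.1) holds as well.

Define (2.2) on $\lceil\log n\rceil^2$ square blocks. Again $|T|=|K|$, and Lemma 1 applies with $\beta=0$, $k=O(\log^2n)$ and the same tuning constants as in Section A.1. The failure probabilities still sum to $o(1)$. The midrange step then gives the bound obtained above for known $\theta$, so $r_2\le A_2$. □

### A.6. Proof of Proposition 5

We use the Newtonian potential of a ball,

$$\varphi_d(\mathbf u)=\begin{cases}\dfrac1{d-2}-\dfrac{|\mathbf u|^2}d,&|\mathbf u|\le1,\\[2mm]\dfrac{2|\mathbf u|^{2-d}}{d(d-2)},&|\mathbf u|>1.\end{cases}$$

It is $C^1$, its Hessian has operator norm at most 2, and $\Delta\varphi_d=-2\cdot1_{\{|\mathbf u|<1\}}$. Radial integration gives

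$$\frac{\|\varphi_d\|_2^2}{V_d}=\frac1{(d-2)^2}-\frac2{d^2-4}+\frac1{d(d+4)}+\frac4{d(d-2)^2(d-4)}=\frac{24}{(d^2-4)(d^2-16)}.$$

Consequently,

$$2^{-4/(d+4)}A(\varphi_d)=\kappa_dA_d.\tag{A.9}$$

Fix a small $\eta>0$ and a smooth compactly supported $\chi$ equal to one on the unit ball. Put $\varphi=(1-\eta)\varphi_d\,\chi(\cdot/s)$. The second derivatives of $\varphi$ are $O(s^{-d})$ on $\{|\mathbf u|\ge s\}$. For large $s$, its Hessian therefore has norm at most 2 and

$$-2+2\eta\le\Delta\varphi\le\eta/2.$$

Also $A(\varphi)\to A(\varphi_d)$ as $s\to\infty$ and then $\eta\to0$.

Choose $\theta\in\{\pm(1-\eta)\}$ and a cube $C\subset\mathcal I$ on which $|\theta\Delta g+(1-\eta)L|\le\eta L/2$. Use Section A.2 with this $\varphi$ and with $c<c'<1/2$. For all $\omega\in\{0,1\}^k$, we have $m_\omega\in\mathcal M_\theta$ and $-m_\omega\in\mathcal M_{-\theta}$.

Suppose that some estimator has error less than $H$ with probability tending to one, uniformly over these functions. Take $p=k^{-3/4}$. Lemma 2 applies, since $e^{(a+1)^2/2}=k^{c'^2+o(1)}=o(k^{1/4})$. Let $Q_+$ be the modified law in that lemma. Let $Q_-$ be its image under $(\omega,Z)\mapsto(-\omega,-Z)$. The true value at $x_J$ is $\pm H$ under $Q_\pm$. Hence

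$$Q_+\big(\tilde m(x_J)>0\big)\to1,\qquad Q_-\big(\tilde m(x_J)<0\big)\to1.\tag{A.10}$$

Under both laws, $J$ is uniform and $Z_J$ is uniform on $[-1,1]$. Given $J$, the other coordinates of $Z$ are independent with law $(1-p)N(0,1)+pN(\pm a,1)$. As in sparse mixture detection [10], their $\chi^2$-divergence from the standard normal law is

$$\{1+p^2(e^{a^2}-1)\}^{k-1}-1\le\exp\big(k^{-1/2+2c'^2}\big)-1\to0.$$

The laws of $(J,Z)$ under $Q_+$ and $Q_-$ are therefore $o(1)$ apart in total variation. The design and $e$ are independent of $(J,Z)$ and have the same law in both cases. This contradicts (A.10). Letting $c\uparrow1/2$, $s\to\infty$ and $\eta\downarrow0$, we obtain $r_d\ge\kappa_dA_d$ from (A.9). With Proposition 4, this gives $r_d/r_d^{\rm or}\ge\kappa_d$.

For the other inequality, note that $|\Delta(\varphi/2)|\le1$. The argument with uniform signs at the end of Section A.3, applied to $\varphi/2$ with $c\uparrow1$, yields

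$$r_d^{\rm or}\ge r(\mathcal M_0)\ge2^{-d/(d+4)}A(\varphi_d)\ge\kappa_dA_d/2.$$

Since $r_d\le2A_d$, we get $r_d/r_d^{\rm or}\le4/\kappa_d$.

Finally, the bracket defining $\kappa_d$ equals $9/8$ for $d=6$. For $d\ge7$ it is at least $2^{d/2}e/20>1$, because $(d/(d-2))^{d/2}\ge e$. It is asymptotic to $2^{d/2}e/12$, so $\kappa_d\to2$. □

**Note on the method.** Using the difference of two smoothers as a proxy for bias goes back at least to [16] and to Lepski's method [14]. The additional ingredient in (2.2) is to match the noise level of that difference to the noise level of the smoother, so that its extremes control the extremes of the error.
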